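# Policy Transfer through an Inexact State Mapping: Tight Bounds for Non-Expansive Dynamics with Additive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy transferred from a small Markov Decision Process to a large one sees the large task only through a mapping between their states. If the mapping has error $\eta$, the usual guarantees charge order $\eta$ at each of the $N$ steps. We determine the true worst-case loss when both tasks follow a known non-expansive drift in a normed space of finite dimension at least two, their additive noises agree up to a centered error $\eta$, and the Lipschitz constants of the rewards sum to at most one. For deterministic options of fixed length $m$, it is $\Theta\big(\eta N/m+\eta/\rho^{-1}(1/N)\big)$, where $\rho$ is the modulus of smoothness of the norm. The second term is unavoidable even with randomization and unlimited memory. For a Euclidean norm, options therefore reduce the loss from $\eta N$ to $\eta\sqrt N$, while for $\ell_1$ and $\ell_\infty$ they do not change its order. We also show that in fixed dimension, for nearly isometric dynamics with Gaussian noise exceeding $\eta$ by a polylogarithmic factor, there exists a randomized policy with loss $\eta\,\mathrm{polylog}\,N$.

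## Introduction

An agent that has solved a coarse version of a task should be able to reuse its solution on a finer one. To do so, it matches its current state in the large task (the *target*) with a state of the small task (the *source*). This match cannot be exact, since the source has fewer states. The resulting errors are systematic, and they recur at every decision.

Castro & Precup (2010) studied this problem for Markov Decision Processes (MDPs) using bisimulation metrics. They bounded the loss of a single transferred action, and proposed a pessimistic rule that selects the source state with the best guaranteed value. They also found experimentally that temporally extended actions, or *options*, transfer better than primitive actions. This leaves a basic question open. How much must an inexact mapping cost over a whole episode, and how much of that cost can options remove?

We answer this question, up to absolute constants, for tasks with a known non-expansive drift, additive noise and Lipschitz rewards (Definition 1). Drifts and rewards need not be convex or differentiable, and the noise may be arbitrarily large. With mapping error $\eta$, horizon $N$ and deterministic options of fixed length $m$, the worst-case loss has order $\eta(N/m+\Gamma_N)$. The quantity $\Gamma_N$ depends only on the norm in which the drift is non-expansive:

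| Norm | Loss with primitive actions | Best possible loss | Option length needed |
|---|---|---|---|
| Euclidean | $\eta N$ | $\eta\sqrt N$ | $\sqrt N$ |
| $\ell_p$, $1<p<2$ | $\eta N$ | $\eta N^{1/p}$ | $N^{1-1/p}$ |
| $\ell_1$ or $\ell_\infty$ | $\eta N$ | $\eta N$ | $1$ |

In the Euclidean case, even adversarial mapping errors thus accumulate at the rate of independent noise. The bound is attained by a version of the pessimistic rule that only considers source states consistent with its previous choice.

We begin with notation and earlier work, then give the transfer algorithm and the matching lower bounds. Next we extend the Euclidean guarantee to discounting and mean-square errors. Finally, we prove an existence result with polylogarithmic horizon dependence, for nearly isometric dynamics with enough Gaussian noise in fixed dimension.

## Background

Let $E$ be a normed space of finite dimension at least two. The source $M_1$ and target $M_2$ have horizon $N$ and a common finite action set $A$. Their state sets at time $n$ are finite subsets $S_n$ and $T_n$ of $E$. The rewards of $M_i$ are $R_{i,n}(\cdot,a)$ for $n<N$ and $R_{i,N}(\cdot)$ at the end. We write $V^*_{i,n}$ for optimal values and $\pi^*_{1,n}$ for a deterministic optimal source policy.

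The agent acts in the target, but observes only *reports* $o_n=\phi_n(X_n)$, where $X_n$ is the target state and $\phi_n:T_n\to S_n$ is the mapping. Divide time into blocks of $m$ steps, the last possibly shorter. An *$m$-option policy* chooses its action as a deterministic function of $n$ and the reports received in the current block. Each block is a semi-Markov option in the sense of Sutton et al. (1999), and $m=1$ gives primitive actions. The *loss* of a policy $\pi$ is
$$\max_{x\in T_0}\big(V^*_{2,0}(x)-V^\pi_{2,0}(x)\big),$$
so we compare with the best policy that sees the exact state.

The modulus of smoothness of $E$ is
$$\rho(t)=\max_{\|b\|=\|y\|=1}\frac{\|b+ty\|+\|b-ty\|}{2}-1 .$$
It is convex and satisfies $\sqrt{1+t^2}-1\le\rho(t)\le t$ (Nordlander, 1960; Lindenstrauss, 1963). Define $\Gamma_N$ by $\rho(1/\Gamma_N)=1/N$. Then
$$\sqrt{N/3}\le\Gamma_N\le N. \tag{1}$$
For $\ell_p$ with $1\le p\le2$, we have $\rho(t)=(1+t^p)^{1/p}-1$ (Lindenstrauss, 1963), so $\Gamma_N=\Theta(N^{1/p})$. For $\ell_\infty$, $\rho(t)=t$ and $\Gamma_N=N$.

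Many results bound the loss from acting on an approximate state. They cover discretization (Whitt, 1978; Chow & Tsitsiklis, 1991), aggregation (Van Roy, 2006), bisimulation metrics (Ferns et al., 2004; Castro & Precup, 2010; Tao et al., 2025), approximate information states (Subramanian et al., 2022) and adversarial observations (Zhang et al., 2020). These bounds add a first-order error at each step, and in our setting give at best order $\eta N$. Multiscale transfer is studied by Bouvrie & Maggioni (2012), and learning with a deterministic abstract simulator by Liu et al. (2022).

The closest ideas come from control theory. Krasovskii & Subbotin (1988) choose actions by aiming at a nearby state of high value, and keep an internal "guide" to withstand measurement errors. Averboukh (2016) uses guides in stochastic games with exact observations. In deterministic systems, small measurement errors can defeat discontinuous feedback (Ledyaev & Sontag, 1999), and holding actions can restore stability (Sontag, 1999). The link between smooth norms and the growth of sums of centered errors is classical (Lindenstrauss, 1963; Pisier, 1975). Our mapping errors need not be centered.

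## Transfer through an inexact mapping

**Definition 1.** *A triple $(M_1,M_2,\phi)$ is an $\eta$-close instance if there are 1-Lipschitz maps $F_{n,a}:E\to E$ and numbers $L_n\ge0$ with $\sum_{n=0}^NL_n\le1$ such that, for all $n$, $s\in S_n$, $x\in T_n$ and $a\in A$:*

1. *the source reward at $s$ and the target reward at $x$ differ by at most $L_n\|x-s\|$;*
2. *if $n<N$, the successors $S'$ of $(s,a)$ and $X'$ of $(x,a)$ can be coupled so that*
$$X'-S'=F_{n,a}(x)-F_{n,a}(s)+\zeta,\qquad \mathbb E\zeta=0,\quad\|\zeta\|\le\eta;$$
3. *$\|\phi_n(x)-x\|\le\eta$.*

The standard example is a target $X'=F_{n,a}(X)+\xi$, where the law of $\xi$ depends only on $n$ and $a$. The source lives on a grid with cells of diameter $\eta$. It follows the same dynamics, and rounds each successor without bias to a corner of its cell (see Kushner & Dupuis, 2001). The condition on $\sum_nL_n$ is a normalization, and all losses scale with this sum.

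We first replace the norm by a smoother function. Write $\Gamma=\Gamma_N$, and set
$$D=4\eta\Gamma,\qquad \omega=\frac{20\eta\Gamma}{N},\qquad h(u)=D+\sqrt{D^2+\max(u-D,0)^2},\qquad \psi(p)=h(\|p\|).$$
The function $h$ is convex, nondecreasing and 1-Lipschitz. Its derivative is $1/D$-Lipschitz and vanishes on $[0,D]$. Hence $\psi$ is convex and 1-Lipschitz. Also $\psi(p)\ge\|p\|$ for all $p$, and $\psi(p)=2D$ when $\|p\|\le\eta$.

**Lemma 2.** *Let $p\in E$.*

1. *If $\|v\|\le4\eta$, then $0\le\psi(p+v)+\psi(p-v)-2\psi(p)\le\omega$.*
2. *If $\mathbb E\zeta=0$ and $\|\zeta\|\le4\eta$, then $\mathbb E\psi(p+\zeta)\le\psi(p)+\omega$.*
3. *If $\|v\|+\|w\|\le8\eta$, then $|\psi(p+v+w)-\psi(p+v)-\psi(p+w)+\psi(p)|\le\omega$.*

**Proof.** The lower bound in part 1 is convexity. For the upper bound, let $c=\|p\|$. Expanding $h$ at $c$ bounds the second difference by
$$h'(c)\big(\|p+v\|+\|p-v\|-2c\big)+\frac{(4\eta)^2}{D}.$$
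The first term vanishes if $c\le D$. Otherwise, since $\rho(t)/t$ is nondecreasing, it is at most
$$2c\rho(4\eta/c)\le2D\rho(4\eta/D)=8\eta\Gamma/N.$$
The second term equals $4\eta/\Gamma$, which is at most $12\eta\Gamma/N$ by (1).

For part 2, take expectations in part 1 and use $\mathbb E\psi(p-\zeta)\ge\psi(p)$.

For part 3, consider the second differences of $\psi$ at $p+(v+w)/2$ with increments $(v+w)/2$ and $(v-w)/2$. Both lie in $[0,\omega]$, and the expression to be bounded is their difference. □

For $s\in S_n$ and any $x\in E$, define
$$\Delta_n(s,x)=\Big(\sum_{k=n}^NL_k\Big)\psi(x-s)+(N-n)\omega,\qquad LB_n(s,x)=V^*_{1,n}(s)-\Delta_n(s,x).$$
The next lemma shows that $\Delta_n$ satisfies the defining inequality of a finite-horizon bisimulation metric.

**Lemma 3.** *For $n<N$, $s\in S_n$, $x\in T_n$ and $a\in A$, the coupling of Definition 1 satisfies*
$$|R_{1,n}(s,a)-R_{2,n}(x,a)|+\mathbb E\Delta_{n+1}(S',X')\le\Delta_n(s,x).$$
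*Moreover, $|V^*_{1,n}(s)-V^*_{2,n}(x)|\le\Delta_n(s,x)$ for all $n\le N$.*

**Proof.** Part 2 of Lemma 2, non-expansiveness of $F_{n,a}$ and monotonicity of $h$ give $\mathbb E\psi(X'-S')\le\psi(x-s)+\omega$. The reward difference is at most $L_n\psi(x-s)$, which proves the first claim. The second holds at time $N$ by Definition 1, and follows at earlier times by backward induction in the Bellman equations. □

The pessimistic rule of Castro & Precup (2010) maximizes a lower bound of the form $LB_n$ over all source states. Algorithm 1 does this only when an option begins. Inside an option, it predicts where the previous source state has moved and searches near that prediction. It uses the solved source, the drifts, the $L_n$ and $\eta$, and needs no other knowledge of the target.

**Algorithm 1** guidedTransfer

For $n=0,\dots,N-1$:

1. Receive the report $o_n$.
2. If $m$ divides $n$, let $C_n=S_n$. Otherwise, with $F=F_{n-1,a_{n-1}}$, let
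$$\hat s_n=o_n-F(o_{n-1})+F(s_{n-1}),\qquad C_n=\{s\in S_n:\|s-\hat s_n\|\le3\eta\}.$$
3. Choose $s_n\in\arg\max_{s\in C_n}LB_n(s,o_n)$, breaking ties in a fixed order.
4. Execute $a_n=\pi^*_{1,n}(s_n)$.

An error in the report changes the scores of nearby source states by almost the same amount, so it has little effect on a comparison between them. This is the reason for restricting the search.

**Theorem 4.** *On every $\eta$-close instance, Algorithm 1 defines an $m$-option policy with loss at most $76\eta\Gamma_N+2\eta\lceil N/m\rceil$.*

**Proof.** For the analysis, accompany each target transition from $X_n$ to $X_{n+1}$ with a successor $S'$ of $(s_n,a_n)$, drawn according to the coupling. Since $a_n$ is optimal at $s_n$, Lemma 3 gives, conditionally on the past,
$$R_{2,n}(X_n,a_n)+\mathbb E\,LB_{n+1}(S',X_{n+1})\ge LB_n(s_n,X_n). \tag{2}$$
The agent does not know $S'$, so we compare it with the state actually chosen.

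Suppose that $n+1<N$ is not the start of a block. With $F=F_{n,a_n}$,
$$S'-\hat s_{n+1}=(X_{n+1}-o_{n+1})+\big(F(o_n)-F(X_n)\big)-\zeta .$$
This vector has norm at most $3\eta$. Hence $S'\in C_{n+1}$, so $C_{n+1}$ is nonempty and $\|s_{n+1}-S'\|\le6\eta$. By the choice of $s_{n+1}$, we have $LB_{n+1}(s_{n+1},o_{n+1})\ge LB_{n+1}(S',o_{n+1})$. Part 3 of Lemma 2 lets us replace the report by the true state:
$$LB_{n+1}(s_{n+1},X_{n+1})\ge LB_{n+1}(S',X_{n+1})-\omega. \tag{3}$$

At the start of a block, (3) holds with $2\eta$ in place of $\omega$, because $LB_{n+1}(s,\cdot)$ is 1-Lipschitz. Likewise, $LB_0(s_0,x)\ge LB_0(o_0,x)-2\eta$ at the initial state $x$. At the end, $R_{2,N}(X_N)\ge LB_N(S',X_N)$. Combining these inequalities with (2) yields
$$V^\pi_{2,0}(x)\ge LB_0(o_0,x)-N\omega-2\eta\lceil N/m\rceil .$$

By Lemma 3, $V^*_{2,0}(x)\le LB_0(o_0,x)+2\Delta_0(o_0,x)$. Since $\Delta_0(o_0,x)\le2D+N\omega$, the loss is at most $4D+3N\omega+2\eta\lceil N/m\rceil$, as claimed. □

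The proof only uses $\|o_n-X_n\|\le\eta$, so it also applies to reports chosen by an adversary who knows the past.

As an illustration, take the grid example in the Euclidean unit cube of fixed dimension $d$. With options of length $\lceil\sqrt N\rceil$, a source with $O((\sqrt N/\varepsilon)^d)$ states per stage gives loss $\varepsilon\le1$. A bound of order $\eta N$ requires order $(N/\varepsilon)^d$ states for the same guarantee.

## Tightness of the bound

Both terms of Theorem 4 are necessary in every space $E$. The following results hold even if the policy is designed with full knowledge of the target and the mapping.

**Theorem 5.** *For every $N$ and $\eta>0$, there is an $\eta$-close instance with two actions on which every policy that observes only reports has loss at least $\eta\Gamma_N/4$. This includes randomized policies with unlimited memory.*

**Proof.** Let $t=1/\Gamma_N$ and $A=\{+1,-1\}$.

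If $t>1/4$, fix a unit vector $y$. Let the target start at $\pm\eta y$, let the first action multiply the state by $a$, and keep the state fixed afterwards. The source has the single state $0$. The only reward is terminal, and is a linear functional of norm one equal to $1$ at $y$. The optimal value is $\eta$, while every policy based on reports earns $0$ on average over the two starts. The loss is at least $\eta\ge\eta\Gamma_N/4$.

Now let $t\le1/4$. Choose unit vectors $b,y$ attaining $\rho(t)=1/N$. They are linearly independent, since otherwise $\|b+ty\|+\|b-ty\|=2$. Let $f_\pm$ be linear functionals of norm one with $f_\pm(b\pm ty)=\|b\pm ty\|$. Put
$$\alpha_\pm=f_\pm(b)\in[1-2t,1],\qquad \theta=1-\frac{\alpha_++\alpha_-}{2},\qquad\beta=\frac{f_+(y)-f_-(y)}{2}.$$
Then $1-\theta+t\beta=1+1/N$, so $\beta=(\theta+1/N)/t$. In particular, $\theta\le\beta/4$.

We rescale the functionals so that they agree at $b$. Let $\alpha=\min(\alpha_+,\alpha_-)\ge1-2\theta$ and $g_\pm=(\alpha/\alpha_\pm)f_\pm$. One functional is unchanged, and the other changes by at most $2\theta$ in norm. Therefore
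$$\beta':=\frac{g_+(y)-g_-(y)}2\ge\beta-\theta\ge\frac34\beta .$$

Take the non-expansive linear drifts $F_a(p)=g_a(p)b$. With independent uniform signs $\xi_n$, define the target by
$$X_0=\eta\xi_0y,\qquad X_{n+1}=F_{a_n}(X_n)+\eta\xi_{n+1}y.$$
Its state has the form $X_n=u_nb+\eta\xi_ny$, where
$$u_0=0,\qquad u_{n+1}=\alpha u_n+\eta\xi_ng_{a_n}(y).$$
The mapping reports $u_nb$. The source has the noiseless dynamics $s\mapsto F_a(s)$, and its states are the possible reports and their successors. In both tasks the only reward is terminal, and is a linear functional of norm one equal to $1$ at $b$. The instance is $\eta$-close, and the expected return is $\mathbb Eu_N$.

For a policy that observes only reports, $a_n$ is independent of $\xi_n$. Hence $\mathbb Eu_N=0$. A policy that sees the state can play $a_n=\xi_n$. Using $\alpha^N\le1/(1+(1-\alpha)N)$, its return is
$$\eta\beta'\sum_{k<N}\alpha^k\ \ge\ \frac{\eta\beta'N}{1+2\theta N}\ \ge\ \frac{3\eta}{4t}\cdot\frac{1+\theta N}{1+2\theta N}\ \ge\ \frac38\eta\Gamma_N .$$
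The gap is at least this large at one of the two initial states. □

**Theorem 6.** *For every $1\le m\le N$ and $\eta>0$, there is an $\eta$-close instance with two actions on which every $m$-option policy has loss at least $\eta N/(4m)$.*

**Proof.** Identify a line through the origin of $E$ isometrically with $\mathbb R$, and let $\delta=\eta/(2m)$. Action $a\in\{+1,-1\}$ translates the state by $a\delta$. The only reward is the absolute value of the final state. Let $S_n=\{j\delta:j\in\mathbb Z,\ |j|\le N+n\}$, and let $J=\lceil N/m\rceil$ be the number of blocks.

Give each sequence $\mathbf y=(y_1,\dots,y_J)\in S_0^J$ a distinct offset $\varepsilon_{\mathbf y}\in[0,\delta/2)$. The target states at time $n$ are the points $s+\varepsilon_{\mathbf y}$ with $s\in S_n$. During block $j$, such a state is reported as $y_j$ if it lies within $\eta$ of $y_j$. In all other cases it is reported as $s$. This instance is $\eta$-close.

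Fix an $m$-option policy. Let $g_j(o)$ be its total displacement in block $j$ when all reports in that block equal $o$. Working backwards, define
$$y_J=0,\qquad y_{j-1}=y_j-g_j(y_j).$$
All these points belong to $S_0$. Start the target at $y_0+\varepsilon_{\mathbf y}$.

Suppose that block $j$ starts at $y_{j-1}+\varepsilon_{\mathbf y}$. As long as the reports equal $y_j$, the state follows a path of at most $m$ steps ending at $y_j+\varepsilon_{\mathbf y}$. Every point of this path is within $m\delta+\delta/2\le\eta$ of $y_j$, so the reports do equal $y_j$ throughout. By induction, the final state is $\varepsilon_{\mathbf y}<\delta/2$.

Moving steadily away from the origin earns at least $N\delta$. The loss is therefore at least $N\delta/2$. □

Together, the last three theorems give our main result.

**Corollary 7.** *Let $E$ have finite dimension at least two, and let $1\le m\le N$. The worst case, over $\eta$-close instances, of the loss of the best $m$-option policy lies between*
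$$\tfrac18\,\eta\,(N/m+\Gamma_N)\qquad\text{and}\qquad76\,\eta\,(N/m+\Gamma_N).$$

Thus deterministic options of length $\Theta(N/\Gamma_N)$ match the worst-case guarantee of arbitrary policies up to a constant, and asymptotically shorter ones do not. Also, $\Gamma_N/N$ tends to $\lim_{t\to0}\rho(t)/t$. A loss sublinear in the horizon is therefore achievable on this class exactly when the norm is uniformly smooth.

The following example shows that additive noise cannot be replaced by arbitrary random non-expansive maps, even in Euclidean space. Let $E=\mathbb R^{2N}$, with one action per coordinate, and let
$$X'=\big(\max(X_a,0)+\eta\big)e_I,$$
where $e_I$ is a uniformly random basis vector. Start at a random point $\eta e_i$, with terminal reward $\|X_N\|$. Let the source be the target with the origin added. Report every $\eta e_i$ as $0$, and all other states exactly.

An agent that sees the state earns $(N+1)\eta$. An agent that sees reports stays at norm $\eta$ unless it guesses the active coordinate at some step, which has probability at most $1/2$. Its loss is at least $\eta N/2$.

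## Discounting and noisy reports

In a Euclidean space, the restricted search can be replaced by a penalty. The resulting rule tolerates occasional large errors and state-dependent noise.

Consider finite stationary MDPs with discount factor $\gamma<1$, whose rewards satisfy $|R_1(s,a)-R_2(x,a)|\le\|x-s\|$. Assume that successors can be coupled so that
$$X'-S'=F_a(x)-F_a(s)+\zeta,\qquad\mathbb E\zeta=0,\qquad\mathbb E\|\zeta\|^2\le\eta^2+\kappa\|x-s\|^2,$$
where each $F_a$ is $\lambda$-Lipschitz. The reports are source states produced by any non-anticipating mechanism, with $\mathbb E\|o_n-X_n\|^2\le\eta^2$ at every step of the run. Set
$$\theta=1-\gamma(\lambda^2+4\kappa),\qquad B=\eta\sqrt{16+3\lambda^2},\qquad c=\frac1{2B\sqrt\theta}.$$
The agent starts with $s_0=o_0$, plays $a_n=\pi_1^*(s_n)$, and computes $\hat s_n$ as in Algorithm 1. For $n\ge1$ it chooses
$$s_n\in\arg\max_s\Big(V_1^*(s)-c\|s-o_n\|^2-c\|s-\hat s_n\|^2\Big). \tag{4}$$

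**Theorem 8.** *Under these assumptions, if $\theta>0$, rule (4) has loss at most $3B/\big((1-\gamma)\sqrt\theta\big)$.*

**Proof.** Let $\Psi(s,x)=V_1^*(s)-c\|s-x\|^2$ and $e_n=o_n-X_n$. Expanding the squares shows that, up to a term independent of $s$, the objective in (4) equals $\Psi(s,X_n)-c\|s-\hat s_n-e_n\|^2$. Comparing $s_{n+1}$ with the coupled successor $S'$ gives
$$\Psi(s_{n+1},X_{n+1})\ge\Psi(S',X_{n+1})-c\|S'-\hat s_{n+1}-e_{n+1}\|^2 .$$
The last vector equals $F_{a_n}(o_n)-F_{a_n}(X_n)-\zeta-2e_{n+1}$. Its squared norm is at most $3\lambda^2\|e_n\|^2+3\|\zeta\|^2+12\|e_{n+1}\|^2$.

Write $z=\|X_n-s_n\|$. Given the past, the mean of $\|X_{n+1}-S'\|^2$ is at most $(\lambda^2+\kappa)z^2+\eta^2$. The source Bellman equation now yields
$$\mathbb E\big[R_2(X_n,a_n)+\gamma\Psi(s_{n+1},X_{n+1})\big]\ge\mathbb E\big[\Psi(s_n,X_n)-z+c\theta z^2\big]-cB^2 .$$
For every $z$,
$$z-c\theta z^2+cB^2\le\frac1{4c\theta}+cB^2=\frac B{\sqrt\theta}. \tag{5}$$
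Summing with discount, the return is at least $\mathbb E\Psi(s_0,X_0)-W$, where $W=B/((1-\gamma)\sqrt\theta)$.

Next let $K=\max_{s,x}\big(V_2^*(x)-V_1^*(s)-c\|x-s\|^2\big)$. At a maximizing pair, apply the coupling for an action optimal at $x$. Inequality (5) gives $K\le\gamma K+B/\sqrt\theta$, so $K\le W$. The loss is at most $2W+2c\eta^2\le3W$. □

For $\lambda=1$ and $\kappa=0$, the loss is at most $14\eta(1-\gamma)^{-3/2}$ in every dimension. Adding first-order errors gives order $\eta(1-\gamma)^{-2}$.

## Nearly isometric dynamics

The drift in Theorem 5 repeatedly erases a direction, so a fluctuation that is missed cannot be used later. We now show that, in fixed dimension, excluding such erasure and adding enough noise removes almost all dependence on the horizon.

Let the target have state space $\mathbb R^d$ with the Euclidean norm, and horizon $N\ge2$. We drop the subscript 2 and assume the following.

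- The dynamics are $X_{n+1}=H_{n,a_n}(X_n+\sigma G_n)$, with independent standard Gaussians $G_n$. The $H_{n,a}$ are random bijections, independent across time and of the $G_n$. They and their inverses are $\Lambda^{1/N}$-Lipschitz.
- The rewards $R_n$ are bounded and $L_n$-Lipschitz, with $\sum_nL_n\le1$.
- Each $\phi_n:\mathbb R^d\to\mathbb R^d$ is measurable, has countable range, and satisfies $\|\phi_n(x)-x\|\le\eta$.

For example, for large $N$ one may take $H_{n,a}(x)=x+b_a(x)/N+\xi$, with $b_a$ Lipschitz and arbitrary action-dependent noise $\xi$.

The construction has two ingredients. First, a policy based on reports can reproduce many local moments of a policy based on exact states. Second, Gaussian noise nearly erases any difference beyond these moments. The first lemma uses the duality argument behind positive quadrature formulas (Mhaskar et al., 2001).

Call a function $u$ *$K$-flat on $U$* if $\ell\le u\le K\ell$ almost everywhere on $U$, for some finite $\ell\ge0$. Sums and finite-mass mixtures of $K$-flat functions are $K$-flat.

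**Lemma 9.** *For $K\ge1$ there is $C_1=C_1(d,K)\ge4$ with the following property. Let $k\ge1$, let $Q$ be a half-open cube of side $r\ge C_1k^{2d+2}\eta$, and let $U=\phi_n^{-1}(Q)$. Let $(u_a)_{a\in A}$ be $K$-flat on $U$, with $\nu=\sum_au_a$ of positive integral. Then there is a randomized rule $\pi(a\mid o)$ such that*
$$\int_U\pi(a\mid\phi_n(x))\,\nu(x)p(x)\,dx=\int_Uu_a(x)p(x)\,dx$$
*for every action $a$ and every polynomial $p$ of degree at most $k$.*

**Proof.** Normalize $\int_U\nu=1$ and let $c_a=\int_Uu_a$. Write $\nu(o)$ and $u_a(o)$ for integrals over the cell $\phi_n^{-1}(o)$, and $\bar p(o)$ for the $\nu$-average of $p$ on that cell. We ignore null cells.

The moment vectors attainable by randomized rules form a compact convex set. By separation, it suffices to prove that every family $(p_a)$ of polynomials of degree at most $k$ satisfies
$$\sum_o\nu(o)\max_a\bar p_a(o)\ge\sum_a\int_Uu_ap_a. \tag{6}$$
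Adding a common polynomial changes both sides equally, so assume $\sum_ac_ap_a=0$.

The set $U$ lies between the open cube $Q^-$ of side $r-2\eta$ and the closed cube $Q^+$ of side $r+2\eta$, both concentric with $Q$. Let $M_a=\max_{Q^+}|p_a|$ and $M=\sum_ac_aM_a$. Markov's inequality states that a polynomial $q$ of degree at most $k$ satisfies $\|q'\|_\infty\le k^2\|q\|_\infty$ on $[-1,1]$. Applied in each coordinate, it gives $\|\nabla p_a\|\le2\sqrt d\,k^2M_a/r$ on $Q^+$. This has two consequences.

First, on each cell, $|p_a-\bar p_a(o)|\le\varepsilon M_a$, where $\varepsilon=4\sqrt d\,k^2\eta/r$.

Second, $|p_a|\ge M_a/2$ at all points of $Q^+$ within $r/(4\sqrt d\,k^2)$ of a maximizer. For large $C_1$, these points occupy a volume of order at least $(r/k^2)^d$ inside $Q^-$. Since $\nu\ge1/(K(2r)^d)$ on $U$, we obtain $\int_U|p_a|\nu\ge c'k^{-2d}M_a$ for some $c'=c'(d,K)>0$.

Flatness gives $u_a\ge K^{-2}c_a\nu$. The relation $\sum_ac_a\bar p_a=0$ gives $\max_a\bar p_a\ge\frac12\sum_ac_a|\bar p_a|$. The left side of (6) minus the right side is therefore at least
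$$\begin{aligned}\sum_{o,a}u_a(o)\big(\max_b\bar p_b(o)-\bar p_a(o)\big)-\varepsilon M&\ge K^{-2}\sum_o\nu(o)\max_b\bar p_b(o)-\varepsilon M\\&\ge\frac{(c'k^{-2d}-\varepsilon)M}{2K^2}-\varepsilon M.\end{aligned}$$
This is nonnegative when $C_1$ is large enough. □

The second lemma is a standard estimate for Gaussian mixtures (see Wu & Yang, 2020). We write $|\mu|$ for the total variation norm of a signed measure.

**Lemma 10.** *Let $\mu$ be supported within distance $\tau$ of $x_0$, and suppose it integrates all polynomials of degree at most $k$ to zero. If $G$ is standard Gaussian and $f$ is bounded or Lipschitz, then*
$$\Big|\int\mathbb Ef(x+\tau G)\,\mu(dx)\Big|\le2^{(1-k)/2}\,|\mu|\sqrt{\operatorname{Var}f(x_0+\tau G)}.$$

**Proof.** Take $x_0=0$ and $\tau=1$. The integral equals $\mathbb E[f(G)q(G)]$, where $q(z)=\int e^{\langle x,z\rangle-\|x\|^2/2}\mu(dx)$. We have $\mathbb Eq(G)=0$ and
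$$\mathbb Eq(G)^2=\iint e^{\langle x,x'\rangle}\mu(dx)\mu(dx')\le|\mu|^2\sum_{j>k}\frac1{j!}\le2^{1-k}|\mu|^2,$$
because the terms of degree at most $k$ vanish. The claim follows from the Cauchy–Schwarz inequality. □

We apply these lemmas to an optimal trajectory that has been slightly perturbed. Averaging over small perturbations follows Krylov (2000), and replacing a policy by a memoryless one with the same marginals follows Derman & Strauch (1966).

**Theorem 11.** *Under the assumptions of this section, there is $C=C(d,\Lambda)$ such that the following holds whenever $\sigma\ge C\eta(\log N)^{2d+3}$. For every initial distribution, some randomized policy $\pi_n(a\mid o_n)$ has expected return within $C\eta(\log N)^{2d+3}$ of the optimum.*

**Proof.** Implicit constants depend only on $d$ and $\Lambda$. Set
$$K=e^2\Lambda^{2d},\qquad k=\lceil4\log_2N\rceil+1,\qquad r=C_1k^{2d+2}\eta,$$
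$$w=2\sqrt d\,r,\qquad b=\sqrt d+2\sqrt{\log N},\qquad\tau=\Lambda bw.$$
Then $b\tau=O(\eta(\log N)^{2d+3})$, so $\tau\le\sigma$ for large $C$. Also $2^{(1-k)/2}\le N^{-2}$ and $\Pr(\|G\|>b)\le N^{-2}$.

The optimal value and action-value functions $V_n^*$ and $Q_n^*$ are $\Lambda$-Lipschitz. Let $g_n(x,a)=V_n^*(x)-Q_n^*(x,a)\ge0$. The expected loss of any policy equals $\sum_n\mathbb Eg_n(X_n,a_n)$. At time 0 we play an action optimal at the reported point, at a cost of at most $2\Lambda\eta$.

*A reference process.* Split the first noise as $\sigma G_0=\tau Z+\sqrt{\sigma^2-\tau^2}\,G'$, with independent standard Gaussians $Z$ and $G'$. Let $\bar X_1=X_1$, and let $Y_1$ be the state obtained by omitting $\tau Z$. From time 1 on, move both $\bar X_n$ and $Y_n$ with an action $\bar a_n$ optimal at $Y_n$, using the same noise.

These actions do not depend on $Z$. Conditionally on all other randomness, we therefore have $\bar X_n=\Phi_n(\tau Z)$ and $Y_n=\Phi_n(0)$, where $\Phi_n$ and its inverse are $\Lambda$-Lipschitz. Thus $\|\bar X_n-Y_n\|\le\Lambda\tau\|Z\|$. Comparing the initial values and the returns of the two processes gives
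$$\sum_{n\ge1}\mathbb Eg_n(\bar X_n,\bar a_n)=O(\tau). \tag{7}$$

*The policy.* Tile $\mathbb R^d$ with cubes of side $r$. Their preimages $U$ under $\phi_n$ partition the space and have diameter at most $w$. Call $U$ *near* if it meets the image under $\Phi_n$ of the ball of radius $b\tau$ about the origin.

If $U$ is near, then $\Phi_n^{-1}(U)$ has diameter at most $\tau/b$ and lies within $2b\tau$ of the origin. The log-density of $\tau Z$ varies by at most 2 on this set. The absolute Jacobian of $\Phi_n^{-1}$ lies in $[\Lambda^{-d},\Lambda^d]$ almost everywhere. Hence the conditional density of $\bar X_n$ is $K$-flat on $U$.

On each $U$, define
$$u_{n,a}(x)\,dx=\Pr(\bar X_n\in dx,\ \bar a_n=a,\ U\text{ is near}),\qquad\nu_n=\sum_au_{n,a}.$$
Each $u_{n,a}$ is $K$-flat on $U$. The total probability omitted is at most $\Pr(\|Z\|>b)\le N^{-2}$.

Where $\nu_n$ has positive mass, define $\pi_n$ by Lemma 9. On all cells of $\nu_n$-mass zero, play an action optimal at the report. The moment identity in degree zero shows that the first rule only uses actions with $\int_Uu_{n,a}>0$. Every action played is thus optimal at some point within $\Lambda b\tau+w$ of the true state. Its gap $g_n$ is at most $g_{\max}=O(b\tau)$.

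*Comparison of the state laws.* Let $\mu_{n,a,U}$ have density $\pi_n(a\mid\phi_n(x))\nu_n(x)-u_{n,a}(x)$ on $U$. These measures satisfy the hypotheses of Lemma 10, since $w\le\tau$. Moreover,
$$\sum_{a,U}|\mu_{n,a,U}|\le2,\qquad\sum_a\mu_{n,a,U}=0.$$

Let $\delta_n$ be the total variation norm of the difference between the laws of $X_n$ and $\bar X_n$. The law of $(X_n,a_n)$ is within $\delta_n+N^{-2}$ of $\pi_n\nu_n$. The law of $(\bar X_n,\bar a_n)$ is within $N^{-2}$ of $(u_{n,a})_a$. Every transition can be viewed as beginning with an independent perturbation $\tau G$. Lemma 10, applied to functions bounded by one, therefore gives
$$\delta_{n+1}\le\delta_n+4N^{-2}.$$
Since $\delta_1=0$, we have $\delta_n\le4/N$ throughout.

*Comparison of the losses.* Consider $\sum_{a,U}\int g_n(\cdot,a)\,d\mu_{n,a,U}$. The term $V_n^*$ cancels when summed over actions. The reward term contributes at most $2L_nw$. The continuation value contributes $O(\tau N^{-2})$, by Lemma 10 for Lipschitz functions. Hence
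$$\mathbb Eg_n(X_n,a_n)\le\mathbb Eg_n(\bar X_n,\bar a_n)+(\delta_n+N^{-2})g_{\max}+2L_nw+O(\tau N^{-2}).$$
Summing over $n$ and using (7) bounds the loss by $O(b\tau)$. □

Gaussian noise alone does not give this conclusion. The analysis of the linear example in Theorem 5 uses only means, so its loss remains when independent Gaussian noise is added and the mapping continues to hide the signs $\xi_n$.

## Discussion and future work

Corollary 7 gives one precise reason for options to transfer better than primitive actions. An option can keep a consistent match with the source, whereas a deterministic primitive policy can lose order $\eta$ each time it matches states afresh.

The results also show that closeness alone does not determine the quality of transfer, because the geometry of the distance matters. This is relevant to learned bisimulation representations, which are often trained with the $\ell_1$ distance (Zhang et al., 2021). For our class, that norm has the worst possible guarantee, already in dimension two. Equivalence of norms does not help, since a drift that is non-expansive in one norm may expand another at every step.

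Several restrictions remain. Theorem 6 concerns deterministic options of fixed length, and we do not know whether randomized primitive policies can attain $\eta\Gamma_N$ in general. Theorem 11 is an existence result whose policy depends on the target, the mapping and the initial distribution. Computing a comparable policy from the source alone would be valuable, as would removing the Gaussian assumption. Finally, all the results here are theoretical, and the practical behavior of Algorithm 1 has yet to be tested.
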